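# THE EMPIRICAL DISTRIBUTION FUNCTION STUDENTIZED BY ONE THIRD: GAUSSIAN APPROXIMATION WITHOUT THE LOGARITHM

Claude

*Autonomous unpublished manuscript*

Weighted Kolmogorov–Smirnov statistics evaluate their weight at the true distribution function $F$ or at the empirical one, $F_n$. For continuous $F$ we evaluate it at $(1-\theta)F+\theta F_n$, with the jumps of $F_n$ filled in, and show that $\theta=\frac13$ is exceptional. On this time scale the empirical process can be coupled with a single Brownian bridge so that the error at each point is of order $n^{-1/2}$, with exponential tails. For no other fixed $\theta\in[0,1]$ does such a coupling exist.

We also determine the largest error of the Brownian approximation over all pairs of boundaries, however irregular, on a fixed subinterval $[\varepsilon,1-\varepsilon]$, $0<\varepsilon\le\frac14$. Its exact order is $n^{-1/2}(1+|\theta-\frac13|\log n)$. Thus the logarithm of Komlós, Major and Tusnády does occur in boundary crossing probabilities of the ordinary empirical process. For boundaries of size at most $\varepsilon n^{1/2}$, an explicit displacement of the boundaries removes it.

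*AMS subject classifications.* Primary 62G30, 60F17; Secondary 62E20.

*Key words and phrases.* Empirical process, Studentization, Hungarian construction, Tusnády inequality, Berry–Esseen bound, boundary crossing, inverse Gaussian distribution.

## 1. Introduction

Let $F_n$ be the empirical distribution function (df) of $n$ independent observations with continuous df $F$. Anderson and Darling (1952) introduced the statistics $\sup n^{1/2}|F_n-F|\,\Phi(F)$ with a general weight $\Phi$. For $\Phi_0(u)=[u(1-u)]^{-1/2}$, Jaeschke (1979) and Eicker (1979) found the limit laws and showed that Studentization, which replaces $\Phi_0(F)$ by $\Phi_0(F_n)$, leaves them unchanged. Jaeschke treated subintervals by passing to a Brownian bridge with the construction of Komlós, Major and Tusnády (1975) (KMT), and he warned that the resulting limit theory is inaccurate. We ask how accurate the passage to the bridge can be, and whether the choice between $F$ and $F_n$ matters for it.

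The KMT error is $n^{-1/2}\log n$. Csörgő and Révész (1978) obtained the same order for the quantile process, and Mason and van Zwet (1987) reduced the logarithm near the endpoints. Tusnády's inequality (cf. Carter and Pollard (2004)) has no logarithm, but it couples the processes at one point only. For crossing probabilities the logarithm is known to be unnecessary when the boundaries are regular. See Nagaev (1970) and Sakhanenko (1974) for partial sums and Lipschitz boundaries, and Ford (2008) for $F_n$ and straight lines.

Our main result shows that the best choice is neither $F$ nor $F_n$, but $\frac23F+\frac13F_n$. For a uniform sample, the graph of $F_n$ follows the curve
$$s\longmapsto\Big(s-\tfrac13n^{-1/2}B(s),\ \ s+\tfrac23n^{-1/2}B(s)\Big),$$
where $B$ is a Brownian bridge, with an error of order $1/n$ at each $s$. That is the size of one jump. The error is controlled pathwise by the local roughness of $B$, and this gives a Berry–Esseen bound for arbitrary boundaries. For every other fixed mixture of $F$ and $F_n$, including the two classical ones, both statements fail.

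Several ingredients have predecessors. The dyadic scheme is that of KMT, and Davie (2014) combined it with moment matching to approximate stochastic differential equations. A time correction by one third of the skewness occurs, for straight boundaries, in Siegmund (1979). Lemmas 2 and 3 below rest on calculations of Tweedie (1957) and Wallace (1959).

## 2. Main results

Since $F$ is continuous, we take it to be uniform on $[0,1]$, with order statistics $U_1<\dots<U_n$. Let $\mathcal C_n$ be the graph of $F_n$ from $(0,0)$ to $(1,1)$, completed by vertical segments at the jumps. Fix $\theta\in[0,1]$. A point $(u,v)$ is said to have *time* $(1-\theta)u+\theta v$ and *height* $n^{1/2}(v-u)$.

Let $\alpha_{n,\theta}(s)$ be the height of the point of $\mathcal C_n$ with time $s$. For $0<\theta<1$ this is a continuous process. For $\theta=0$ it is the empirical process, and for $\theta=1$ it is the quantile process with reversed sign. In these two cases finitely many times belong to a whole segment of $\mathcal C_n$, and inequalities for $\alpha_{n,\theta}(s)$ are meant for all heights on that segment.

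A *band* is any pair of functions $a,b:[0,1]\to[-\infty,\infty]$. It is *carried by* a set if $a=-\infty$ and $b=\infty$ outside that set. The letters $c,C$ denote positive absolute constants, which may change from line to line. Further notation:
$$N=n+1,\qquad \gamma=\theta-\tfrac13,$$
$$\Delta_{n,\theta}(a,b)=\mathbb P(a\le\alpha_{n,\theta}\le b)-\mathbb P(a\le B\le b),$$
$$M(a,b)=\sup_s\,[(a(s)-B(s))\vee(B(s)-b(s))],$$
$$L(a,b)=1\vee\sup_{\delta>0}\delta^{-1}\,\mathbb P(|M(a,b)|\le\delta),$$
$$R_n(s)=\min\{h\ge1:\ N^{1/2}|B(t)-B(s)|\le h^{2/5}(h+N|t-s|)^{3/5}\text{ for all }t\in[0,1]\}.$$

**THEOREM.** *Let $n\ge1$ and $0\le\theta\le1$.*

(a) *The sample, a Brownian bridge $B$ and a random variable $Q\ge0$ with $\mathbb P(Q>x)\le2N^{3/2}e^{-x/4}$ can be defined on one probability space so that almost surely*
$$n^{1/2}|\alpha_{n,\theta}(s)-B(s)|\le C\{R_n(s)+R_n(1)+|\gamma|Q\}\qquad\text{for all }s\in[0,1].\tag{1}$$
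*In particular, for $\theta=\frac13$,*
$$\sup_{0\le s\le1}\mathbb P\big(n^{1/2}|\alpha_{n,1/3}(s)-B(s)|>x\big)\le Ce^{-cx}\qquad(x\ge0).\tag{2}$$

(b) *For every band,*
$$|\Delta_{n,\theta}(a,b)|\le C\,L(a,b)\,n^{-1/2}(1+|\gamma|\log n).\tag{3}$$

(c) *If $n$ exceeds an absolute constant, then some band carried by $[\frac14,\frac34]$ satisfies*
$$|\Delta_{n,\theta}(a,b)|\ge c\,n^{-1/2}(1+|\gamma|\log n).\tag{4}$$
*Moreover, every coupling of the sample with a Brownian bridge satisfies*
$$n\,\mathbb E\int_0^1(\alpha_{n,\theta}(s)-B(s))^2\,ds\ge c\gamma^2\log n-C.\tag{5}$$

**REMARKS.**

1. If the band is carried by $[\varepsilon,1-\varepsilon]$, $0<\varepsilon\le\frac12$, then $L(a,b)\le3\varepsilon^{-1/2}$. Indeed, $\xi=(B(\varepsilon)+B(1-\varepsilon))/2$ has variance $\varepsilon/2$ and is independent of $B-\xi$ on that interval. Hence $M(a,b)=(M'+\xi)\vee(M''-\xi)$ with $M',M''$ independent of $\xi$, and $\mathbb P(|M(a,b)|\le\delta)\le4\delta(\pi\varepsilon)^{-1/2}$. For fixed $\varepsilon\le\frac14$, the orders in (3) and (4) therefore agree.

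2. By (5), statement (2) is false for every fixed $\theta\ne\frac13$. Note that (2) uses one coupling for all $s$, but it does not assert an error of order $n^{-1/2}$ in the supremum norm.

3. The logarithmic term in (4) is produced by a one-sided statistic $\sup\alpha_{n,\theta}\Phi$ with $0\le\Phi\le1$. This weight is irregular and depends on $n$.

4. Let $\theta<1$ and $1\le k<n$, and impose only the condition $a(k/n)=b(k/n)=0$. Then $\Delta_{n,\theta}(a,b)\ge\mathbb P(nF_n(k/n)=k)\ge ck^{-1/2}$. So for $\theta=\frac13$ the bound $C(n\varepsilon)^{-1/2}$ given by (3) and Remark 1 has the right order throughout $1/n\le\varepsilon\le\frac14$.

**EXAMPLE 1.** Let $\Phi\ge0$ be any weight vanishing outside $[\varepsilon,1-\varepsilon]$. The bands $\pm x/\Phi$ give
$$\sup_x\big|\mathbb P(\sup|\alpha_{n,1/3}|\Phi\le x)-\mathbb P(\sup|B|\Phi\le x)\big|\le C(n\varepsilon)^{-1/2}.$$
The same holds for the one-sided statistics. The constant does not depend on $\Phi$.

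**EXAMPLE 2.** Take $\Phi=\Phi_0$ on $[\varepsilon,\delta]\subset(0,1)$ and $\Phi=0$ elsewhere. The Gaussian variable in Example 1 is then the maximum modulus of the stationary Ornstein–Uhlenbeck process with covariance $e^{-|t|}$, over an interval of length $\frac12\log[\delta(1-\varepsilon)/(\varepsilon(1-\delta))]$. The error is at most $C[n(\varepsilon\wedge(1-\delta))]^{-1/2}$. The further passage from this maximum to an extreme value law is not affected by our results.

**COROLLARY 1.** *For the coupling in* (a), *every $\theta$ and every $x\ge0$,*
$$\mathbb P\big(n^{1/2}\sup|\alpha_{n,\theta}-B|>C\log N+x\big)\le Ce^{-cx}.$$
*For $\theta=\frac13$, every $p\ge1$ and every probability measure $\nu$ on $[0,1]$,*
$$\Big(\mathbb E\int|\alpha_{n,1/3}-B|^p\,d\nu\Big)^{1/p}\le Cp\,n^{-1/2}.$$

The cases $\theta=0$ and $\theta=1$ of the first assertion are the inequalities of KMT and of Csörgő and Révész, so (1) contains both. The next corollary removes the logarithm for the ordinary empirical process. Its left-hand probability is a rectangle probability of the kind computed by Steck (1971).

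**COROLLARY 2.** *Let $A,A'\subset[\varepsilon,1-\varepsilon]$. Let $a$ on $A$ and $b$ on $A'$ be arbitrary functions bounded in modulus by $\varepsilon n^{1/2}$, and write $\alpha_n(u)=n^{1/2}(F_n(u)-u)$. Then*
$$\Big|\mathbb P(\alpha_n\ge a\text{ on }A,\ \alpha_n\le b\text{ on }A')-\mathbb P\Big(B\big(u+\tfrac{a(u)}{3\sqrt n}\big)\ge a(u)\text{ on }A,\ \ B\big(u+\tfrac{b(u)}{3\sqrt n}\big)\le b(u)\text{ on }A'\Big)\Big|\le\frac{C}{\sqrt{n\varepsilon}}.$$

**PROOF OF THE THEOREM.** We construct the order statistics from the first passage times of a Brownian bridge with drift. For $\theta=\frac13$ the quadratic term of the dyadic error vanishes, and the errors of the successive generations become summable. For (3) we then show that a Brownian path seldom approaches a boundary at a place where it is unusually rough. Finally, (3) reduces (4) to a Gaussian calculation.

Put
$$W(s)=N^{1/2}B(s/N),\qquad\rho(s)=R_n(s/N)\qquad(0\le s\le N).$$
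Let $\mathcal P_j$ be the partition of $[0,N]$ into closed intervals of length $\ell_j=N2^{-j}$, $j\ge0$. For $I\in\mathcal P_j$ let $I^*$ be the union of $I$ and its neighbours in $\mathcal P_j$. By $W_0$ we denote a standard Brownian motion, two-sided where necessary.

**LEMMA 1.** *We have $\mathbb P(\rho(s)>x)\le Ce^{-cx}$. Also $\rho(s')\le32\rho(s)$ if $|s-s'|\le1$.*

PROOF. Write $W(t)=W_0(t)-tW_0(N)/N$. Then
$$|W(t)-W(s)|\le|W_0(t)-W_0(s)|+|t-s|^{1/2}N^{-1/2}|W_0(N)|.$$
By Brownian scaling, for $x\ge1$,
$$\mathbb P(\rho(s)>x)\le\mathbb P\Big(\sup_{t\in\mathbb R}\frac{|W_0(t)|}{(1+|t|)^{3/5}}>\frac{x^{1/2}}2\Big)+\mathbb P\Big(|W_0(1)|>\frac{x^{1/2}}2\Big).$$
The supremum is an almost surely finite Gaussian seminorm, so it has a Gaussian tail (Fernique (1970)). For the second assertion let $h=\rho(s)$. The triangle inequality gives $|W(t)-W(s')|\le4h^{2/5}(h+|t-s'|)^{3/5}$, and $32^{2/5}=4$. □

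Let $\sigma=1-\theta$. For real $k\in[0,N]$ define
$$\tau(k)=\inf\{s:s+\sigma W(s)\ge k\},\qquad Y(k)=W(\tau(k)),$$
so that $\tau(k)=k-\sigma Y(k)$. Consider a dyadic interval $I$ of length $m\ge1$. Let $y_1,y_2$ be the increments of $Y$ over its left and right halves. The increments of $\tau$ are $t_i=m/2-\sigma y_i$. Set
$$Z_I=\frac{m(y_2-y_1)}{2[t_1t_2(t_1+t_2)]^{1/2}}.$$

**LEMMA 2.** *The variables $Z_I$ are independent and standard normal.*

PROOF. For $\sigma=0$ this is Lévy's construction of the bridge. Let $\sigma>0$, and suppose first that $W$ is a Brownian motion on $[0,\infty)$. Then $\tau$ has independent increments, and $t_1,t_2$ have density proportional to $t^{-3/2}\exp[-(m/2-t)^2/(2\sigma^2t)]$. With $T=t_1+t_2$ we have
$$\frac1{t_1}+\frac1{t_2}=\frac4T+\frac{(t_1-t_2)^2}{Tt_1t_2},\qquad t_1-t_2=\sigma(y_2-y_1).$$
So, given $T$, the density of $t_1$ is proportional to $(t_1t_2)^{-3/2}\exp(-Z_I^2/2)$. For fixed $T$, the map $t_1\mapsto Z_I$ sends $(0,T)$ onto $\mathbb R$, and its derivative is proportional to $(t_1t_2)^{-3/2}$. Hence, given $\tau$ at the division points of $\mathcal P_j$, the $Z_I$ with $I\in\mathcal P_j$ are independent and standard normal. It follows that all the $Z_I$ are independent of each other and of $\tau(N)$.

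For the bridge, $\tau(N)<N$ almost surely. By optional stopping, its law up to time $\tau(N)$ has density
$$\mathbf 1_{\{\tau(N)<N\}}\,p_{N-\tau(N)}(Y(N))/p_N(0)$$
with respect to Wiener measure, where $p_t$ is the centered normal density with variance $t$. This is a function of $\tau(N)$, so the law of the $Z_I$ is unchanged. □

**LEMMA 3.** *Let $m\ge1$. Let $\beta$ be the increasing function of a standard normal variable $Z$ that has the beta$(m/2,m/2)$ law, and put $V=2\beta-1$. Then*
$$|m^{1/2}V-Z|\le(|Z|+|Z|^3)/(2m).$$

PROOF. We follow Wallace (1959). The variable $S=[-m\log(1-V^2)]^{1/2}$ has density proportional to
$$e^{-x^2/2}\,[w/(1-e^{-w})]^{1/2},\qquad w=x^2/m,\quad x>0.$$
The second factor increases in $w$, while its product with $e^{-w/4}$ decreases. Comparison of likelihood ratios gives
$$|Z|\le S\le|Z|\big(1-\tfrac1{2m}\big)^{-1/2}\le|Z|\big(1+\tfrac1{2m}\big).$$
Now $V$ has the sign of $Z$, and
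$$S\ge m^{1/2}|V|\ge[m(1-e^{-Z^2/m})]^{1/2}\ge|Z|\big(1-\tfrac{Z^2}{2m}\big).\qquad\square$$

We can now construct the sample. Let $\beta_I$ correspond to $Z_I$ as in Lemma 3, with $m$ the length of $I$. Starting from $\Gamma(0)=0$ and $\Gamma(N)=N$, define for each dyadic $I=[k',k'']$ of length at least 1
$$\Gamma\big(\tfrac12(k'+k'')\big)=(1-\beta_I)\Gamma(k')+\beta_I\Gamma(k'').$$
These values have the joint law of $NG(k)/G(N)$, where $G$ is a standard gamma process. With independent randomization, extend $\Gamma$ to a version of that process on $[0,N]$. Then $U_i=\Gamma(i)/N$, $1\le i\le n$, are uniform order statistics.

Let $Q$ be the largest value of $\sum Z_I^2$ along a nested chain of dyadic intervals of length at least 1. There are at most $N$ maximal chains, each with at most $1+\log N/\log2$ members. Since $\mathbb Ee^{Z_I^2/4}=2^{1/2}$, we get $\mathbb P(Q>x)\le2N^{3/2}e^{-x/4}$.

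The error to be controlled is $e(k)=\Gamma(k)-k+Y(k)$. It satisfies $e(0)=0$ and $e(N)=Y(N)$.

**LEMMA 4.** *For a dyadic $I=[k',k'']$ of length $m\ge1$ write*
$$e\big(\tfrac12(k'+k'')\big)=(1-\beta_I)e(k')+\beta_Ie(k'')+\eta_I.\tag{6}$$
*If $y=|y_1|\vee|y_2|\le m/4$, then*
$$\Big|\eta_I-(1-3\theta)\frac{y_2^2-y_1^2}{4m}\Big|\le C\Big(\frac{y^3}{m^2}+\frac ym\Big).\tag{7}$$

PROOF. The definitions give
$$2\eta_I=(2\beta_I-1)(m-y_1-y_2)-(y_2-y_1).$$
For $y\le m/4$,
$$\begin{aligned}\frac{Z_I}{m^{1/2}}&=\frac{y_2-y_1}m\Big[\Big(1-\frac{2\sigma y_1}m\Big)\Big(1-\frac{2\sigma y_2}m\Big)\Big(1-\frac{\sigma(y_1+y_2)}m\Big)\Big]^{-1/2}\\&=\frac{y_2-y_1}m\Big[1+\frac{3\sigma}2\,\frac{y_1+y_2}m+O\Big(\frac{y^2}{m^2}\Big)\Big].\end{aligned}\tag{8}$$
By Lemma 3, $2\beta_I-1$ differs from this by $O(y/m^2+y^3/m^3)$. Multiply by $m-y_1-y_2$ and use $3\sigma/2-1=(1-3\theta)/2$. □

**PROOF OF (1) AND (2).** Fix $s\in[0,N]$ and put
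$$h=\rho(s)\vee\rho(N)\vee|\gamma|Q,\qquad\omega(x)=h^{2/5}(h+x)^{3/5},\qquad k_0=s+\sigma W(s).$$
Then $|W(t)-W(s)|\le\omega(|t-s|)$ and $\omega(x)\le h+\frac35x$. Since $W(0)=W(N)=0$, it follows that $-h\le k_0\le N+h$. Let $k_1$ be the point of $[0,N]$ nearest to $k_0$. The identity
$$\tau(k)-s=k-k_0-\sigma(Y(k)-W(s))\tag{9}$$
yields $|\tau(k)-s|\le\frac52(h+|k-k_0|)$, and therefore
$$|Y(k)-W(s)|\le C\omega(|k-k_1|)\qquad(0\le k\le N).\tag{10}$$
The same argument at the point $N$ gives $|Y(N)|\le Ch$.

Let $K$ be a large absolute constant. Let $j$ be the largest index with $\ell_j\ge Kh$, or $j=0$ if there is none. Choose $I\in\mathcal P_j$ containing $k_1$, and write $I^*=[k_-,k_+]$. We claim that
$$|e(k_\pm)|\le Ch,\quad\text{with }C\text{ independent of }K.\tag{11}$$

This is clear for $j=0$. Otherwise take nested intervals $I_i\in\mathcal P_i$, $0\le i<j$, containing the endpoint in question. By (6), the error there is at most $|Y(N)|+\sum_i|\eta_{I_i}|$. All points of $I_i$ lie within $2\ell_i$ of $k_1$. By (10), the quantity $y$ of Lemma 4 is at most $Ch^{2/5}\ell_i^{3/5}$, which is at most $\ell_i/4$ when $K$ is large. The right sides of (7) thus add up to at most
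$$C\sum_{\ell_i\ge h}\big(h^{6/5}\ell_i^{-1/5}+h^{2/5}\ell_i^{-2/5}\big)\le Ch.$$

For the quadratic terms, write the increment of $Y$ over $I_i$ as $\ell_i^{1/2}\zeta_i$. By (8), $|y_2-y_1|\le C\ell_i^{1/2}|Z_{I_i}|$. Hence $|\zeta_{i+1}|\le2^{-1/2}|\zeta_i|+C|Z_{I_i}|$, and so $\sum\zeta_i^2\le C(\zeta_0^2+Q)$. Since $|Y(N)|\le N/2$ here, $\zeta_0^2\le|Y(N)|\le Ch$. The quadratic terms therefore contribute at most
$$C|\gamma|\sum_i|\zeta_iZ_{I_i}|\le C|\gamma|(h+Q)\le Ch.$$
This proves (11).

For each $k$ the curve $N\mathcal C_n$ contains a point $p(k)=(\Gamma(k),\bar k)$ with $|\bar k-k|\le1$. One may take $\bar k=N\lfloor k\rfloor/n$ for $k<N$, and $p(N)=(N,N)$. The time of $p(k)$ differs from $\tau(k)+\sigma e(k)$ by at most 1.

If $k_+\ne N$, then $k_+-k_1\ge\ell_j\ge Kh$. By (9)–(11), the time of $p(k_+)$ exceeds $s$ by at least
$$\ell_j-Ch^{2/5}\ell_j^{3/5}-Ch,$$
which is positive once $K$ is fixed large enough. Likewise the time of $p(k_-)$ is less than $s$, unless $k_-=0$. The curve is monotone and has endpoints $p(0)$ and $p(N)$. So in all cases, each of its points $(Nu,Nv)$ with time $s$ lies coordinatewise between $p(k_-)$ and $p(k_+)$.

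Since $\ell_j<2Kh$, (10) and (11) place both $p(k_-)$ and $p(k_+)$ within $Ch$ of $(k_0-W(s),k_0)$. Consequently $|N(v-u)-W(s)|\le Ch$. As $|(nN)^{1/2}-N|\le1$, this is (1). Lemma 1 then gives (2). □

For the proof of (3), fix a band with $L(a,b)<\infty$ and put $\lambda=N^{-1/2}L(a,b)$. Define
$$d(s)=[N^{1/2}a(s/N)-W(s)]\vee[W(s)-N^{1/2}b(s/N)],\qquad M=\sup_{[0,N]}d.$$
Then $\mathbb P(|M|\le r)\le\lambda r$ for all $r>0$. For $A\subset[0,N]$ consider the event
$$E_A(r)=\{\sup\nolimits_Ad\ge-r,\ M\le r\}.$$
It says that the path nearly stays in the band and comes close to a boundary over $A$. Let $\Omega_I$ be the largest distance, over $I^*$, between $W$ and its chord on $I^*$.

**LEMMA 5.** *If $I$ is a dyadic interval of length $\ell$, then for all $A\subset[0,N]$ and $r,x>0$,*
$$\mathbb P(E_A(r),\ \Omega_I>x)\le4\sum_{i\ge0}\exp\Big(-\frac{4^ix^2}{2\ell}\Big)\,\mathbb P\big(E_A(r+2^{i+1}x+2\ell^{1/2})\big).$$

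PROOF. On $I^*$, the difference between $W$ and its chord is a Brownian bridge independent of the rest of the path. Thus $\mathbb P(\Omega_I>x)\le2\exp(-2x^2/(3\ell))$.

Replace this bridge by an independent copy. With probability at least $\frac12$, the copy has maximum modulus at most $2\ell^{1/2}$. If this happens and the old path lies in $E_A(r)\cap\{x<\Omega_I\le2x\}$, then the new path lies in $E_A(r+2x+2\ell^{1/2})$. The new path has the law of $W$ and is independent of $\Omega_I$. Apply this with $2^ix$ in place of $x$ and sum over $i$. □

**LEMMA 6.** *If $\ell_j\ge1$ and $r\ge\ell_j^{1/2}$, then*
$$S_j(r):=\sum_{I\in\mathcal P_j}\mathbb P(E_I(r))\le C\lambda r^3/\ell_j.$$

PROOF. Let $\Lambda\ge1$ be the least number such that $S_j(2\ell_j^{1/2})\le\Lambda\lambda\ell_j^{1/2}$ for all of the finitely many $j$ with $\ell_j\ge1$. We first check that
$$S_j(r)\le\Lambda\lambda r^3/\ell_j\qquad(r\ge\ell_j^{1/2}).\tag{12}$$
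Let $i\le j$ be the least index with $\ell_i\le r^2$. Then $S_j(r)\le(\ell_i/\ell_j)S_i(r)$. If $i=0$, we have $S_i(r)\le\lambda r$. Otherwise $r\le2\ell_i^{1/2}$, so that $S_i(r)\le\Lambda\lambda r$. This gives (12), and it remains to bound $\Lambda$.

Write $\ell=\ell_j$ and $r=2\ell^{1/2}$. By Lemma 5 and (12),
$$\sum_{I\in\mathcal P_j}\mathbb P(E_I(r),\ \Omega_I>K\ell^{1/2})\le4\Lambda\lambda\ell^{1/2}\sum_{i\ge0}e^{-4^iK^2/2}(4+2^{i+1}K)^3\le\tfrac12\Lambda\lambda\ell^{1/2}$$
for a suitable absolute constant $K$. The first and last intervals of $\mathcal P_j$ together contribute at most $2\lambda r$ to $S_j(r)$.

For any other $I$, let $g$ be the continuous function equal to $3r$ on $I$, zero outside $I^*$, and linear on the two neighbours. Then
$$\int g'^2=72,\qquad\Big|\int g'\,dW\Big|\le12\,\Omega_I\,\ell^{-1/2}.$$
If $W\in E_I(r)$, then $W+g$ or $W-g$, according to which boundary is close, belongs to
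$$D_I=\{r<M\le4r,\ d\le r\text{ outside }I^*\}.$$
The Cameron–Martin formula gives
$$\mathbb P(E_I(r),\ \Omega_I\le K\ell^{1/2})\le2e^{12K+36}\,\mathbb P(D_I).$$
A path belongs to at most four of the $D_I$, because a point with $d>r$ must lie in each of the corresponding $I^*$. Hence $\sum_I\mathbb P(D_I)\le4\mathbb P(|M|\le4r)\le16\lambda r$. Altogether $\Lambda\le C+\Lambda/2$. □

**LEMMA 7.** *There is an absolute $c_0>0$ with the following property. If $1\le h\le N$ and $\rho(s)>h$, then some dyadic interval $I\ni s$ of length $\ell\ge h$ has $\Omega_I>c_0h^{2/5}\ell^{3/5}$.*

PROOF. Suppose there is no such interval. Choose nested $I_j\in\mathcal P_j$ containing $s$, and let $\kappa_j$ be the slope of the chord of $W$ on $I_j^*$. Then $\kappa_0=0$. Since $I_{j+1}^*\subset I_j^*$ has length at least $\ell_j$, we have $|\kappa_{j+1}-\kappa_j|\le2\Omega_{I_j}/\ell_j$. For $\ell_j\ge h$ it follows that $|\kappa_j|\le Cc_0h^{2/5}\ell_j^{-2/5}$. So $W$ oscillates on $I_j^*$ by at most $Cc_0h^{2/5}\ell_j^{3/5}$.

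Given $t$, apply this to the smallest $\ell_j\ge h\vee|t-s|$, for which $t\in I_j^*$. If $c_0$ is small, we obtain $\rho(s)\le h$, a contradiction. □

**PROOF OF (3).** Use the coupling of (a). Outside an event of probability at most $2/N+2e^{-N/2}\le C\lambda$, we have $Q\le10\log N$ and $\sup|W|\le N/2$. The latter implies $\rho\le N$ everywhere. Put
$$h_0=1+10|\gamma|\log N,\qquad H(s)=h_0\vee\rho(s)\vee\rho(N).$$
By (1), $|N^{1/2}\alpha_{n,\theta}(s/N)-W(s)|\le C_1H(s)$ for all $s$.

Suppose that exactly one of the two processes stays in the band. Then there is an $s$ with
$$d(s)\ge-2C_1H(s),\qquad M\le2C_1H(s).\tag{13}$$
Indeed, if $M\le0$, take a point where $\alpha_{n,\theta}$ leaves the band. If $M>0$ and $\alpha_{n,\theta}$ stays inside, then $M$ is finite, and we take $s$ with $d(s)\ge M/2$.

If $H(s)=h_0$, then (13) gives $|M|\le2C_1h_0$. This event has probability at most $C\lambda h_0$.

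Otherwise $h<\rho(s)\vee\rho(N)=H(s)\le2h$ for some $h\in\{1,2,4,\dots\}$ with $h\le N$. By Lemma 7 there is a dyadic interval $I$ of length $\ell\ge h$ with $\Omega_I>c_0h^{2/5}\ell^{3/5}$, and one of two things happens:

- the event $E_I(4C_1h)$ occurs; or
- $I$ is the last interval of its partition and $E_{[0,N]}(4C_1h)$ occurs.

Apply Lemma 5 with $x=c_0h^{2/5}\ell^{3/5}$. The radii on its right side are at most $C2^i\ell$, and $x^2/\ell\ge c\ell^{1/5}$. Use Lemma 6 to sum over $I$ in the first case, and $\mathbb P(|M|\le r)\le\lambda r$ in the second. For given $h$ and $\ell$, the total probability is at most
$$C\lambda\sum_{i\ge0}8^i\ell^2\exp(-c4^i\ell^{1/5}).$$
For each $\ell$ there are at most $\ell$ values of $h$. The sum over $h$ and over all $\ell=\ell_j\ge1$ is therefore at most $C\lambda$. Hence $|\Delta_{n,\theta}(a,b)|\le C\lambda h_0$, which is (3). □

The lower bounds use a geometric observation that relates different values of $\theta$.

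**LEMMA 8.** *Let $(u,v)\in[0,1]^2$ have time $s$ and height $x$. For $0<\theta<1$,*
$$\alpha_{n,\theta}(s)\le x\iff\mathcal C_n\text{ does not meet }\{(u',v'):u'<u,\ v'>v\}\iff\alpha_{n,1/3}(s-\gamma xn^{-1/2})\le x.$$
*For a fixed point $(u,v)$ this also holds almost surely if $\theta=0$, or if $\theta=1$ and $ns$ is not an integer. The corresponding statements hold with all inequalities reversed.*

PROOF. For $0<\theta<1$, the point of $\mathcal C_n$ with time $s$ lies either in the displayed open quadrant or in the opposite closed quadrant. The second case is equivalent to $\alpha_{n,\theta}(s)\le x$, and a monotone curve cannot meet both quadrants. The middle condition does not involve $\theta$, which gives the second equivalence.

For $\theta=0$, almost surely $u$ is not a jump of $F_n$. For $\theta=1$, the point with time $s$ is interior to a vertical segment. In these situations the first equivalence is immediate. □

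**PROOF OF (4).** Let $\mathcal N$ and $\varphi$ be the standard normal df and density. Suppose that $|s-\frac12|\le2n^{-1/2}$, that $0=t_0<\dots<t_q\le3n^{-1/2}$, and that $0=x_0\le\dots\le x_q\le1$. Then, uniformly in these data,
$$\mathbb P(B(s+t_k)\le1+x_k\text{ for all }k)=\mathcal N(2)-2\varphi(2)\,\mathbb E\mu+O(n^{-1/2}),\tag{14}$$
where $\mu=\max_{0\le k\le q}(W_0(t_k)-x_k)$. To see this, take $W_0$ independent of $B(s)$ and write
$$B(s+t)=B(s)+W_0(t)-\frac t{1-s}\,[B(s)+W_0(1-s)].$$
The event in (14) becomes $B(s)\le1-\mu+\vartheta$, where $\vartheta$ depends only on $W_0$ and $\mathbb E|\vartheta|=O(n^{-1/2})$. Also $\mathbb E\mu^2=O(n^{-1/2})$ and $\operatorname{Var}B(s)=\frac14+O(1/n)$. Taylor's formula gives (14).

Now let $q=\lfloor n^{1/8}\rfloor$ and $z_i=n^{-1/2}(q/i)^2$ for $1\le i\le q$. For a permutation $\pi$ of $1,\dots,q$ put
$$x_k=\sum_{i\le k}z_{\pi(i)},\qquad t_k=\sum_{i\le k}z_{\pi(i)}^2,\qquad t_k'=t_k-\gamma x_kn^{-1/2}.$$
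Then $x_q\le2n^{-1/4}$ and $t_q\le2n^{-1/2}$. Since $z_i\ge n^{-1/2}$, each increment of $(t_k')$ lies between $\frac13$ and $\frac43$ times the corresponding increment of $(t_k)$.

Choose $s_0\in[\frac12,\frac12+\frac1n]$ so that no $n(s_0+t_k)$ is an integer, for any $\pi$. Let $a\equiv-\infty$. Let $b_\pi(s_0+t_k)=1+x_k$ for $0\le k\le q$, and $b_\pi=\infty$ elsewhere. By Lemma 8, almost surely $\alpha_{n,\theta}\le b_\pi$ is equivalent to
$$\alpha_{n,1/3}(s_0-\gamma n^{-1/2}+t_k')\le1+x_k\qquad(0\le k\le q).$$
Apply (3) with $\theta=\frac13$ to this event, using Remark 1, and then apply (14) twice. We obtain
$$\Delta_{n,\theta}(a,b_\pi)=2\varphi(2)\Big[\mathbb E\max_k(W_0(t_k)-x_k)-\mathbb E\max_k(W_0(t_k')-x_k)\Big]+O(n^{-1/2}).\tag{15}$$

Let $\pi$ be uniformly distributed. Both sequences in (15) then have exchangeable increments. For partial sums $T_k$ of integrable exchangeable variables, the identity of Kac (1954) states that
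$$\mathbb E\max_{0\le k\le q}T_k=\sum_{k=1}^qk^{-1}\,\mathbb ET_k^+.$$
The derivative of $\mathbb E(W_0(t)-x)^+$ in $t$ is $\varphi(xt^{-1/2})/(2t^{1/2})$. So the average over $\pi$ of the bracket in (15) equals
$$\sum_{k=1}^q\frac1k\,\mathbb E\int_{t_k'}^{t_k}\frac{\varphi(x_kt^{-1/2})}{2t^{1/2}}\,dt.\tag{16}$$
Every integral has the sign of $\gamma$. Since $x_k\ge t_k^{1/2}$, its modulus is at least $c|\gamma|n^{-1/2}$ on the event $\{x_k\le16t_k^{1/2}\}$.

This event has probability at least $\frac18$. Indeed, put $r=\lceil q/k\rceil$, so that $1\le rk/q\le2$, and let $J=\{\pi(1),\dots,\pi(k)\}$. The set $J\cap[1,r]$ is empty with probability at most $(1-k/q)^r\le e^{-1}$. By Markov's inequality it has more than eight elements with probability at most $\frac14$. The sum $\sum_{i\in J,\,i>r}i^{-2}$ has mean at most $2r^{-2}$, so it exceeds $8r^{-2}$ with probability at most $\frac14$. Outside these three events, $x_k\le16\max_{i\in J}z_i\le16t_k^{1/2}$.

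Thus (16) has modulus at least $c|\gamma|n^{-1/2}\log n$, and some $\pi$ satisfies
$$|\Delta_{n,\theta}(a,b_\pi)|\ge n^{-1/2}(c|\gamma|\log n-C).$$
This proves (4) when $|\gamma|\log n$ exceeds a suitable constant. In the remaining case $\theta<1$ for large $n$, and Remark 4 with $k=\lfloor n/2\rfloor$ applies. □

**PROOF OF (5).** Fix a smooth function $\psi$ with compact support in $(0,1)$ such that $\int\psi=0$, $\int\psi^2=1$ and $\int\psi^3\ne0$. For a dyadic interval $I=[u_I,u_I+\ell]$ of $[0,1]$ with $\ell\ge n^{-1/8}$, define
$$\psi_I(u)=\ell^{-1/2}\psi\Big(\frac{u-u_I}\ell\Big),\qquad\Psi_I(u)=\int_0^u\psi_I,\qquad\xi_I=-\int\psi_I'\,\alpha_{n,\theta},\qquad\zeta_I=-\int\psi_I'\,B.$$
The variable $\zeta_I$ is standard normal.

The map $(u,x)\mapsto(u+\theta xn^{-1/2},x)$ preserves area. By Lemma 8 it carries the region between the axis and the graph of $\alpha_n$ onto the corresponding region for $\alpha_{n,\theta}$, up to null sets. Hence, with $\xi_I^0=n^{-1/2}\sum_i\psi_I(U_i)$,
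$$\xi_I=-\int_0^1\!\!\int_0^{\alpha_n(u)}\psi_I'(u+\theta xn^{-1/2})\,dx\,du=\xi_I^0-\frac{\theta}{2n^{1/2}}\int\psi_I''\alpha_n^2+O\Big(\frac{\sup|\alpha_n|^3}{n\ell^{7/2}}\Big).$$
Each moment of $\xi_I^0$ and of $\sup|\alpha_n|$ is bounded uniformly in $n$ and $I$, and $\int|\psi_I''|=O(\ell^{-3/2})$. In particular $\mathbb E\xi_I^4\le C$. Direct calculation gives
$$\mathbb E(\xi_I^0)^3=n^{-1/2}\int\psi_I^3,\qquad\mathbb E[(\xi_I^0)^2\alpha_n(u)^2]=u(1-u)+2\Psi_I(u)^2+O(1/n).$$
Integration by parts shows that $\int\psi_I''(u)\,u(1-u)\,du=0$ and $\int\psi_I''\Psi_I^2=\int\psi_I^3$. Therefore
$$\mathbb E\xi_I^3=(1-3\theta)(n\ell)^{-1/2}\int\psi^3+O(n^{-1}\ell^{-7/2}).$$
Since $\mathbb E\zeta_I^3=0$ and $|\mathbb E(\xi_I^3-\zeta_I^3)|^2\le C\,\mathbb E(\xi_I-\zeta_I)^2$, every coupling satisfies
$$n\ell^2\,\mathbb E(\xi_I-\zeta_I)^2\ge c\gamma^2\ell-Cn^{-1}\ell^{-5}.\tag{17}$$

The functions $f_I=\ell\psi_I'$ have integral zero and support in $I$. For $J\subset I$ this gives $|\int f_If_J|\le C(|J|/|I|)^{3/2}$. Their Gram matrix thus has bounded absolute row sums, so that
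$$\sum_I\Big(\int f_If\Big)^2\le C\int f^2\qquad(f\in L^2[0,1]).$$
Take $f=\alpha_{n,\theta}-B$. Sum (17) over the $1/\ell$ intervals of each length, and then over all dyadic $\ell\ge n^{-1/8}$. This yields (5). □

**PROOF OF THE COROLLARIES.** By Lemma 1, $\sup\rho\le32\max_{0\le i\le N}\rho(i)$, where $i$ runs over integers. A union bound, the tail of $Q$ and (1) give the first part of Corollary 1. The second part follows from (2) and Fubini's theorem.

For Corollary 2, Lemma 8 shows that $\alpha_n(u)\ge a(u)$ is equivalent to $\alpha_{n,1/3}(u+a(u)/(3n^{1/2}))\ge a(u)$. Likewise $\alpha_n(u-)\le b(u)$ is equivalent to $\alpha_{n,1/3}(u+b(u)/(3n^{1/2}))\le b(u)$. Replacing $\alpha_n(u-)$ by $\alpha_n(u)$ for all $u\in A'$ changes the event only if some $U_k$ equals
$$\sup\{u\in A':u+b(u)n^{-1/2}<k/n\},$$
and this has probability zero. The displaced conditions form a band carried by $[2\varepsilon/3,1-2\varepsilon/3]$, if the strictest bound is used wherever several conditions fall on the same time. Now apply (3) with $\theta=\frac13$ and Remark 1. □
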